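# Learning Correlated Reward Models: The Exact Price of Rare Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated probit model describes preferences over $n$ alternatives by a Gaussian utility vector. Cherapanamjeri, Daskalakis, Farina and Mohammadpour showed that its parameters can be learned to entrywise error $\varepsilon$ from $\tilde O(n^2\varepsilon^{-2}\gamma^{-24})$ three-way rankings, provided every ordering of every triple has probability at least $\gamma$. We determine the sample complexity of this problem up to a universal constant, jointly in $n$, $\gamma$, $\varepsilon$ and the failure probability $\delta$. For large $n$ it is $n^2\log(n/\delta)/(\varepsilon^2\gamma\log(1/\gamma))$. A polynomial-time estimator attains the optimal rate with a bounded number of adaptive rounds. Next, we show that if the triples must be chosen in advance, the optimal power of $1/\gamma$ is five. Finally, we show that four-way rankings remove $\gamma$ from the leading term altogether.

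## 1 Introduction

Reward models learned from human choices usually rest on the logit, whose utilities are independent across alternatives. Such a model cannot express that people who like one response tend to like another. The correlated probit model, with utilities $X\sim\mathcal N(\mu,\Sigma)$, is the classical remedy.

Cherapanamjeri et al. (2025), henceforth CDFM, proved that pairwise comparisons do not identify this model and that three-way rankings do. Their main theorem assumes that each ordering of each triple has probability at least $\gamma$. It recovers $(\mu,\Sigma)$ from
$$O\big(n^2\varepsilon^{-2}\gamma^{-24}\log(n/\delta)\log^6(n/(\gamma\varepsilon))\big)$$
rankings of triples chosen in advance. Their lower bound, also for triples chosen in advance, is $\Omega(n^2\varepsilon^{-2}\log(1/\delta))$. Since $\gamma\le1/6$ always, the gap is very large. This raises two questions: i) *How much do rare orderings really cost?* and ii) *Can better data collection reduce that cost?*

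We give three answers. 1) The optimal number of three-way rankings is
$$\Theta\left(\frac1{\gamma\varepsilon^2}\left[\frac{n^2\log(n/\delta)}{\log(1/\gamma)}+K\Big(K+\log\frac1\gamma\Big)\log\frac1\delta\right]\right),\qquad K=\min\{n,\gamma^{-2}\},$$
for every $n\ge3$ and all $\gamma,\varepsilon,\delta$ below universal constants. 2) For triples chosen in advance, $O(n^2\varepsilon^{-2}\gamma^{-5}\log(n/\delta))$ rankings suffice, and the exponent $5$ cannot be lowered. 3) With four-way rankings and $n\ge\gamma^{-7}$, the optimal number is $\Theta(n^2\varepsilon^{-2}\log(n/\delta))$.

## 2 Related work

The closest work is CDFM, and we know of no later improvement of its bounds. We take from it the model, the assumptions, the lower bound on angles in Lemma 3.3, and the idea of joining triples through ratios of variances. Chierichetti et al. (2026) and Alovisetti et al. (2026) give recent query bounds for different tasks: learning a logit, and learning a ranking under log-concave noise.

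Recovering a Gaussian correlation from a $2\times2$ table is the *tetrachoric* problem of Pearson (1900). Maydeu-Olivares (1999) fits Gaussian ranking models from thresholds and tetrachoric correlations of pairwise indicators, and our basic measurement is the same. Finite-sample analyses such as Fan et al. (2017) assume bounded thresholds and correlations bounded away from $\pm1$. We need derivative bounds that hold uniformly over all tables.

We borrow three further tools: two-level selection of a center (Guha et al., 2003), antithetic multilevel Monte Carlo for nested expectations (see Giles, 2015, Section 9), and change of measure for adaptive sampling (see Kaufmann et al., 2016).

## 3 Problem Setup, and the Role of Observability

A query names three alternatives and returns their order under a fresh draw of $X\sim\mathcal N(\mu,\Sigma)$. We keep both assumptions of CDFM.

**Assumption 3.1** (Normalization). $\langle\mu,\mathbf 1\rangle=0$, $\Sigma\mathbf 1=0$, $\operatorname{Tr}\Sigma=n$, and $\Sigma$ has rank $n-1$.

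**Assumption 3.2** (Observability). $\Pr\{X_i>X_j>X_l\}\ge\gamma$ for all distinct $i,j,l$, where $\gamma\in(0,1/6]$ is given.

An estimator is *$(\varepsilon,\delta)$-accurate* if, under every such model, it estimates all entries of $\mu$ and $\Sigma$ simultaneously to within $\varepsilon$ with probability at least $1-\delta$. It is *non-adaptive* if its queries do not depend on the answers.

Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are universal, and
$$L=\log(1/\gamma),\qquad K=\min\{n,\gamma^{-2}\},\qquad\Lambda=\log(n/\delta),\qquad\Pi=I-\mathbf 1\mathbf 1^\top/n.$$
Write $\Sigma_{ij}=\langle v_i,v_j\rangle$, so that $\sum_iv_i=0$ and $\sum_i|v_i|^2=n$. Put
$$d_{ij}=|v_i-v_j|,\qquad z_{ij}=(\mu_i-\mu_j)/d_{ij}.$$
Then $\sum_{i,j}d_{ij}^2=2n^2$. Each triple is a triangle, and observability limits its shape. The following lemma is proved in Appendix A.2.

**Lemma 3.3.** *Every angle $\theta$ of every triangle has $\sin\theta\ge4\gamma$. For $i\ne j$, we have $2\gamma\le d_{ij}\le\sqrt{2K}$ and $|z_{ij}|\le\sqrt{2L}$.*

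## 4 Stability

### 4.1 Three Alternatives

Let $U,V$ be standard jointly normal variables with correlation $\cos\theta$, where $\theta\in(0,\pi)$. Thresholds $h,k$ define a *table* $p=(p_{++},p_{+-},p_{-+},p_{--})$, with $p_{++}=\Pr\{U>h,V>k\}$, $p_{+-}=\Pr\{U>h,V\le k\}$, and so on. Every positive table comes from exactly one $(h,k,\theta)$. Indeed, the margins determine $h$ and $k$, and $p_{++}$ decreases strictly through its feasible range as $\theta$ increases.

In a triple $\{i,j,l\}$, the events $X_j>X_i$ and $X_l>X_i$ give a table with entries at least $\gamma$. Its thresholds are $z_{ij}$ and $z_{il}$, and $\theta$ is the angle of the triangle at $v_i$. Our main analytic tool controls this inversion uniformly.

**Lemma 4.1.** *Along any line segment of positive tables, let $\eta=\max_c|p_c'|/p_c$ and $p_{\min}=\min_cp_c$. Then*
$$|h'|\lesssim\frac\eta{1+|h|},\qquad|\theta'|\lesssim\eta\min\Big\{\sin\theta,\frac1{\sqrt{\log(1/p_{\min})}}\Big\},\qquad|\theta''|\lesssim\eta^2\sin\theta.$$

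It yields three measurements, at three different prices.

**Theorem 4.2.** *Let $\alpha>0$, $\beta\in(0,1/2]$ and $m=C\log(1/\beta)/(\gamma\alpha^2)$. In any triple, the following can be estimated to within $\alpha$ with probability $1-\beta$:*

- *(a) any angle or any $z_{ij}$, from $\lceil m/L\rceil$ rankings;*
- *(b) the logarithm of the ratio of two sides, from $\lceil m\rceil$ rankings;*
- *(c) the same logarithm from $\lceil u^2m\rceil$ rankings, if its absolute value is at most a known $u\in[L^{-1/2},3]$ and the two sides meet at an angle of at most $3\pi/4$.*

Both results are proved in Appendix A.

### 4.2 More Than Three Alternatives

Every ratio $d_{ij}/d_{12}$ is a product of at most two side ratios from triples containing alternative $1$, for example $(d_{ij}/d_{1i})(d_{1i}/d_{12})$. So part (b) measures any such ratio, but using it for all pairs is too expensive. Instead we locate a central alternative and learn the distances to it. The remaining unknowns are then angles and $z$-values, to which the cheaper part (a) applies.

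**Proposition 4.3.** *Let $\tau\in(0,1]$ and $\delta\in(0,1/2]$. From*
$$O\left(\frac{n^{3/2}\Lambda}\gamma+\frac{K\log(1/\delta)+n\Lambda/\log K}{\gamma\tau^2}\right)$$
*rankings one can find, with probability $1-\delta$:*

1. *an alternative $o$ whose distances $d_i:=d_{oi}$ satisfy $\sum_id_i^2\lesssim n$;*
2. *an estimate of $\log d_{12}$ with error $O(\tau/\sqrt K)$;*
3. *estimates $\hat d_i\asymp d_i$ with $|\hat d_i-d_i|\lesssim\tau$ for all $i$.*

The proof is in Appendix B.1.

## 5 Finite-sample Guarantees: Matching Upper and Lower Bounds

Define
$$B=\frac{n^2\Lambda}L+K(K+L)\log\frac1\delta.$$

**Theorem 5.1.** *For all $n\ge3$ and $\varepsilon,\delta\in(0,1/2]$, there is a polynomial-time $(\varepsilon,\delta)$-accurate estimator that uses at most $CB/(\gamma\varepsilon^2)$ three-way rankings, in a bounded number of rounds.*

Call the parameters *small* if $\gamma,\varepsilon\le c_0$ and $\delta\le1/8$, for a suitable universal $c_0>0$. A lower bound needs some restriction on $\gamma$, since at $\gamma=1/6$ only one model is observable.

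**Theorem 5.2.** *For all $n\ge3$ and small parameters, every $(\varepsilon,\delta)$-accurate estimator, however adaptive, needs a budget of at least $cB/(\gamma\varepsilon^2)$ three-way rankings.*

The first term of $B$ dominates once $n\ge\gamma^{-2}\sqrt L$. For $n=3$, the rate is instead $L\log(1/\delta)/(\gamma\varepsilon^2)$.

The estimator of CDFM is non-adaptive. The next result improves their bound under that restriction as well, and shows that the restriction is costly.

**Theorem 5.3.** *For $n\ge3$ and $\varepsilon,\delta\in(0,1/2]$, a non-adaptive polynomial-time estimator is $(\varepsilon,\delta)$-accurate with*
$$O\left(\frac{n^2K(K+L)\Lambda}{\gamma\varepsilon^2}\right)\le O\left(\frac{n^2\Lambda}{\gamma^5\varepsilon^2}\right)$$
*three-way rankings. For small parameters, every accurate non-adaptive estimator needs $\Omega\big(n^2K^2\log(1/\delta)/(\gamma L^4\varepsilon^2)\big)$.*

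For $n\ge\gamma^{-2}$, both bounds have exponent $5$ in $1/\gamma$. Finally, suppose that a query may rank four alternatives.

**Theorem 5.4.** *For $n\ge4$ and $\varepsilon,\delta\in(0,1/2]$, an adaptive polynomial-time estimator is $(\varepsilon,\delta)$-accurate with $O((n^2+n\gamma^{-7})\Lambda/\varepsilon^2)$ four-way rankings. For small parameters, every accurate estimator needs $\Omega(n^2\Lambda/\varepsilon^2)$.*

The fourth alternative allows $i$ and $j$ each to be compared with a partner of nearly equal mean. These two comparisons are almost fair coin flips, so their correlation can be measured without waiting for a rare event.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 6 Conclusions and Future Directions

Up to logarithms, observability costs a factor $\gamma^{-5}$ with triples chosen in advance, a factor $\gamma^{-1}$ with adaptive triples, and nothing with adaptive quadruples, once $n$ is large. The rate for adaptive triples is sharp up to constants for every $n$. The logarithmic gap in Theorem 5.3 remains open, as does the optimal rate for quadruples when $n<\gamma^{-7}$.

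## A Estimation with Three Alternatives

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The Mills ratio $M=\bar\Phi/\phi$ is decreasing. For $t\ge0$ it satisfies $M(t)\asymp1/(1+t)$ and $tM(t)\le1$. Hence $\Psi(x):=\int_{-\infty}^x\Phi=\phi(x)+x\Phi(x)$ satisfies $M(x)\Psi(x)\le2$ for all real $x$.

### A.1 Proof of Lemma 4.1

Put
$$x=\frac{k-h\cos\theta}{\sin\theta},\qquad y=\frac{h-k\cos\theta}{\sin\theta},\qquad r^2=h^2+x^2=k^2+y^2,$$
and let $D=\phi(h)\phi(x)=\phi(k)\phi(y)$ and $\chi=1+r\sin\theta$. Direct calculation gives
$$x+y=(h+k)\tan\tfrac\theta2,\qquad h-k=(y-x)\tan\tfrac\theta2,\tag{1}$$
$$p_{+-}=\int_0^\infty\phi(h+t)\,\Phi(x-t\cot\theta)\,dt.\tag{2}$$

Exchanging $U$ and $V$, or changing their signs, permutes the cells and preserves $r$ and $\sin\theta$. One sign change replaces $\theta$ by $\pi-\theta$ and preserves $|x|$ and $|y|$. Two sign changes negate $h,k,x,y$. Call a table *thin* if $(1+r)\sin\theta\le1/2$.

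We have $-\phi(h)h'=p_{++}'+p_{+-}'=-(p_{-+}'+p_{--}')$. Thus $|h'|\le\eta M(|h|)$, which is the first assertion. The same bound holds for $k$.

The partial derivatives of $p_{++}$ in $h,k,\theta$ are $-\phi(h)\bar\Phi(x)$, $-\phi(k)\bar\Phi(y)$ and $-D$. The last is the identity of Plackett (1954). Therefore
$$D\theta'=\bar\Phi(x)(p_{++}'+p_{+-}')+\bar\Phi(y)(p_{++}'+p_{-+}')-p_{++}'.\tag{3}$$

**Claim A.1.** $|\theta'|\lesssim\eta q$, where $q=\min\{\sin\theta,1/(1+r)\}\asymp\sin\theta/\chi$.

*Proof.* By (3), $|\theta'|\le\eta(A_1+A_2+A_3)$, where
$$A_1=\frac{\bar\Phi(x)p_{+-}}D,\qquad A_2=\frac{\bar\Phi(y)p_{-+}}D,\qquad A_3=\frac{|\Phi(x)-\Phi(-y)|\,p_{++}}D.$$

We first bound each term by $C/(1+r)$. Change signs so that $h,k\ge0$, which gives $x+y\ge0$. If $x\ge0$, use $p_{+-}\le\bar\Phi(h)$. If $x<0$, then $\cos\theta>0$, and (2) gives $p_{+-}\le\bar\Phi(h)\Phi(x)$. In both cases $A_1\le M(h)M(|x|)\lesssim1/(1+r)$. The term $A_2$ is symmetric.

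If $x<0$, then also $A_3\le M(h)M(|x|)$, and the case $y<0$ is symmetric. If $x,y\ge0$, the variable $(yU+xV)/\sin\theta$ has variance $r^2$ and is at least $r^2$ on the cell $++$. So $p_{++}\le\bar\Phi(r)$, which also holds trivially when $r=0$. Hence $A_3\le\sqrt{2\pi}M(r)$.

This proves the claim unless the table is thin. For a thin table, use the symmetries to arrange instead that $\theta\le\pi/6$ and $h\ge|k|$. Then $k=h\cos\theta+x\sin\theta\ge-1/2$. So $\phi(h+t)\le\phi(h)$ and $\phi(k+t)\le2\phi(k)$ for $t\ge0$. By (2),
$$A_1\le\tan\theta\,M(x)\Psi(x)\le2\tan\theta,$$
and likewise $A_2\le4\tan\theta$.

By (1), $0\le x+y\le2h\tan(\theta/2)$ and $x\le y$. Hence $x\le h\tan(\theta/2)\le1/2$, so $\phi\le2\phi(x)$ on $[-y,x]$. Thus $A_3\le4\tan(\theta/2)\,hM(h)\le4\tan(\theta/2)$. ∎

In isotropic coordinates, each cell is a cone of opening at least $\sin\theta$ whose apex is at distance $r$ from the origin. Integrating over the part within distance $1$ of the apex gives
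$$p_{\min}\ge\frac{\sin\theta}{4\pi}e^{-(1+r)^2/2}.$$
So $\log(1/p_{\min})\lesssim q^{-2}$, and Claim A.1 gives the second assertion.

**Claim A.2.** $(1+|x|)|x'|+(1+|y|)|y'|\lesssim\chi\eta$.

*Proof.* By symmetry it suffices to treat $x$, with $\theta\le\pi/2$ and $x\le0$. If $\theta\ge\pi/6$, then $x'\sin\theta=k'-h'\cos\theta+y\theta'=O(\eta)$ and $1+|x|\lesssim\chi$, as required.

Otherwise put $T=\tan\theta$ and write (2) as $p_{+-}=T\int_0^\infty\phi(h+Ts)\Phi(x-s)\,ds$. Let $s$ have density proportional to this integrand. Then
$$\frac{p_{+-}'}{p_{+-}}=x'\,\mathbb E\frac1{M(s-x)}-h'\,\mathbb E[h+Ts]+\frac{T'}T\big(1-\mathbb E[Ts(h+Ts)]\big).$$
Since $\Phi(x-s)=\phi(x)e^{xs-s^2/2}M(s-x)$, the density of $s$ is $e^{T|h|s-s^2/2}$ times a decreasing function. So $s$ is stochastically dominated by $\mathcal N(T|h|,1)$ conditioned to be positive, and $\mathbb Es^2\lesssim(1+T|h|)^2\lesssim\chi^2$.

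It follows that the term in $h'$ is $O(\eta)$. The last term is $O(\chi\eta)$, because $|T'/T|\lesssim\eta/\chi$ by Claim A.1. The left side is at most $\eta$ in absolute value, and the coefficient of $x'$ is at least $1/M(|x|)\gtrsim1+|x|$. ∎

Along a segment $p'$ is constant. Differentiating (3) therefore gives $(D\theta')'=D(x'h'+y'k')$, that is,
$$\theta''=(hh'+xx')\theta'+x'h'+y'k'.$$
By the two claims, the first term is $O(\eta^2\sin\theta)$ and the other two are $O(\chi\eta^2/(1+r))$. This suffices unless the table is thin.

For a thin table, take $\theta\le\pi/6$. Then $\chi\le3/2$, and (1) gives $|h-k|\le1$ and $|x+y|\le1$. Differentiating (1),
$$|(x+y)'|\lesssim(1+|h|)\eta\theta,\qquad|(h-k)'|\lesssim(1+|y|)\eta\theta.$$
Hence $x'h'+y'k'=(x+y)'h'-y'(h-k)'=O(\eta^2\theta)$. ∎

### A.2 Proof of Lemma 3.3

For an angle other than $\pi/2$, change signs so that $\theta<\pi/2$ and $x\le0$. By (2),
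$$\gamma\le p_{+-}\le\phi(0)\Psi(0)\tan\theta=\frac{\tan\theta}{2\pi}.$$
As $\gamma\le1/6$, this gives $\sin\theta\ge4\gamma$.

By the law of sines, adjacent sides have ratio at most $1/(4\gamma)$. By the triangle inequality, any two distances then have ratio at most $1/(2\gamma)$. The mean of $d_{ij}^2$ over distinct pairs lies in $[2,3]$, so $2\gamma\le d_{ij}\le1/\gamma$. Also $d_{ij}^2\le2(|v_i|^2+|v_j|^2)\le2n$. Finally, $\gamma\le\bar\Phi(|z_{ij}|)\le e^{-z_{ij}^2/2}$. ∎

### A.3 Proof of Theorem 4.2

Given the empirical table $\tilde p$ of $m'$ rankings, raise every entry below $\gamma/2$ to $\gamma/2$ and renormalize. Call the result $\hat p$, with parameters $(\hat h,\hat k,\hat\theta)$. Its entries are at least $\gamma/3$.

Raising entries moves $\sqrt{\tilde p}$ closer to $\sqrt p$, and renormalizing projects the vector of square roots onto the unit ball. So $H:=\|\sqrt{\hat p}-\sqrt p\|_2\le\|\sqrt{\tilde p}-\sqrt p\|_2$. By Bernstein's inequality, $|\tilde p_c-p_c|\le\sqrt{2p_ct/m'}+t/m'$ with probability $1-2e^{-t}$. Consequently
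$$\Pr\{H>C\sqrt{t/m'}\}\le8e^{-t}.\tag{4}$$

On the segment from $p$ to $\hat p$, let $\nu=\sum_c|p_c'|/\sqrt{p_c}$. Then $\int\nu\le4H$ and $\eta\le\nu/\sqrt{p_{\min}}$. With $P=\bar\Phi(|h|)$, we also have
$$|h'|=\frac{M(|h|)\,|P'|}P\lesssim\frac\nu{\sqrt{P\log(1/P)}}.$$
Since $t\log(1/t)\gtrsim\gamma L$ on $[\gamma/3,1/2]$, Lemma 4.1 gives
$$\int\frac{|\theta'|}{\sin\theta}\lesssim\frac H{\sqrt\gamma},\qquad|\hat\theta-\theta|+|\hat h-h|\lesssim\frac H{\sqrt{\gamma L}}.\tag{5}$$
The second bound and (4) prove (a). The first bounds the error in $\log\sin\theta$, so the law of sines proves (b).

For (c), output $0$ if $\alpha\ge u$. Otherwise label the triangle $o,i,b$, with angles $\theta_o\le3\pi/4$, $\theta_i$ and $\theta_b$. We substitute the estimated angles into
$$\varrho=\frac{d_{oi}}{d_{ob}}=\frac{\sin(\theta_o+\theta_i)}{\sin\theta_i}.$$
By (4), with probability $1-\beta$ both tables have $H/\sqrt\gamma\le\eta_0:=c\alpha/u$. By (5), each angle $\theta$ then has error $O(\eta_0\min\{\sin\theta,L^{-1/2}\})$, and the sine varies by a bounded factor between $\theta$ and $\hat\theta$. The partial derivatives of $\varrho$ are bounded in absolute value by $1/\sin\theta_i$ and $\sin\theta_o/\sin^2\theta_i$. Thus
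$$|\hat\varrho-\varrho|\lesssim\eta_0\min\left\{\frac{L^{-1/2}}{\sin^2\theta_i},\ \frac{\sin\theta_o}{\sin\theta_i}\right\}.$$

If $\theta_i\in[\pi/16,15\pi/16]$, the first entry of the minimum is $O(u)$. Otherwise $|\theta_b-\theta_i|\ge\pi/8$, and
$$u\gtrsim|\varrho-1|=\frac{2\sin(\theta_o/2)\,|\sin((\theta_b-\theta_i)/2)|}{\sin\theta_i}\gtrsim\frac{\sin\theta_o}{\sin\theta_i}.$$
In both cases $|\hat\varrho-\varrho|\lesssim c\alpha$. Since $\varrho\asymp1$ and $\alpha\le3$, a small $c$ gives (c). ∎

## B Estimation with Many Alternatives

Each measurement uses fresh rankings and, unless stated otherwise, has failure probability $\delta/n^2$. We obtain total failure probability $O(\delta)$, which suffices after rescaling $\delta$. The only non-elementary computations are $\Phi^{-1}$ and bisection on a monotone one-dimensional integral, so all estimators run in polynomial time.

### B.1 Proof of Proposition 4.3

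Put $\kappa=\tau/\sqrt K$. Steps 1 and 3 make $O(n^{3/2})$ measurements, so rounding their sample sizes up is harmless.

**Step 1: the center.** For a set $S$ with centroid $\bar v_S$, define the score
$$s_S(i)=\frac1{|S|}\sum_{j\in S}d_{ij}^2=|v_i-\bar v_S|^2+\frac1{|S|}\sum_{j\in S}|v_j-\bar v_S|^2.$$
Measuring the relevant ratios $d_{ij}/d_{12}$ within a factor $2$ lets us minimize a score within a factor $16$.

Split $[n]$ into at most $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$. In each group $S$, select an approximate minimizer of $s_S$. Among these candidates, let $o$ approximately minimize $s_{[n]}$. This costs $O(n^{3/2}\Lambda/\gamma)$ rankings.

In some group, the mean of $|v_j|^2$ is at most $1$. There $|\bar v_S|\le1$ and the mean score is at most $2$, so its candidate has norm at most $1+\sqrt{32}<7$. Since $s_{[n]}(i)=1+|v_i|^2$, we get $\sum_id_i^2=n\,s_{[n]}(o)\le800n$.

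**Step 2: the scale.** Let $w_i$ be the factor-$2$ estimate of $d_i/d_{12}$, with $w_o=0$. Draw an ordered pair $i\ne j$ with probability $(w_i^2+w_j^2)/Z$, where $Z=2(n-1)\sum_iw_i^2$, and set
$$f=\frac{(d_{ij}/d_{12})^2}{w_i^2+w_j^2}.$$
Then $f\le8$, and $\mathbb Ef=2n^2/(Zd_{12}^2)\gtrsim1$ by Step 1. It therefore suffices to estimate $\mathbb Ef$ to within $c\kappa$.

Given the pair, $f$ is a known constant times at most four factors $\sin^{\pm2}\theta$. Let $\hat f_m$ be the plug-in estimate from Appendix A.3, with $m\ge1/\gamma$ rankings per table, and put $\sigma=(\gamma m)^{-1/2}$. By (4) and (5), $\log(\hat f_m/f)$ has sub-Gaussian tails at scale $\sigma\le1$. Hence
$$\mathbb E\hat f_m^4\lesssim1,\qquad\mathbb E|\hat f_m-f|\lesssim\sigma.$$

Let $Y$ be $\hat f_{2m}$ minus the average of the two estimates computed from the halves of the same sample. Let $\eta_1$ be the largest relative error of an empirical cell in either half.

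If $\eta_1\le1/2$, no entry is raised, and each pooled table is the midpoint of its two halves. By Lemma 4.1, the plug-in function is bounded on the segment joining the halves and has second derivative $O(\eta_1^2)$ there. Thus $|Y|\lesssim\eta_1^2$.

Binomial moment and tail bounds give $\mathbb E\eta_1^4\lesssim\sigma^4$ and $\Pr\{\eta_1>1/2\}\lesssim e^{-c/\sigma^2}\lesssim\sigma^8$. Applying Cauchy–Schwarz on the latter event, we obtain $\mathbb EY^2\lesssim\sigma^4$.

Now let $m_\ell=2^\ell\lceil1/\gamma\rceil$ for $0\le\ell\le\lceil\log_2\kappa^{-2}\rceil$. Let $Y_0=\hat f_{m_0}$, and for $\ell\ge1$ let $Y_\ell$ be $Y$ with $2m=m_\ell$. Then $\mathbb EY_\ell^2\lesssim4^{-\ell}$. Average $\lceil\kappa^{-2}2^{-3\ell/2}\rceil$ independent copies of $Y_\ell$, each with a fresh pair, and sum over $\ell$.

The expectations telescope, so the bias is $O(\kappa)$. The variance is $O(\kappa^2\sum_\ell2^{-\ell/2})=O(\kappa^2)$, and the cost is $O(1/(\gamma\kappa^2))$. Run this with a small constant multiple of $\kappa$, and take the median of $O(\log(1/\delta))$ repetitions. This gives item 2 at cost $O(K\log(1/\delta)/(\gamma\tau^2))$. We now also know every $d_i$ within a constant factor.

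**Step 3: the distances.** Let $\lambda_i=\log(d_i/d_{12})$ for $i\ne o$, and let $J=\lfloor\log_2\sqrt{\log K}\rfloor\ge0$. Obtain pilot estimates of all $\lambda_i$ to within $2^{-J}$. As $4^J\le\log n$, this costs $O(n^{3/2}\Lambda/\gamma)$.

For $0\le\ell\le J$, a *class of level $\ell$* consists of the alternatives whose pilot lies in a given dyadic interval of length $2^{-\ell}$. Within such a class, the $\lambda_i$ differ by at most $u_\ell=3\cdot2^{-\ell}$. Since $\log K\le2L$, we have $u_\ell\in[L^{-1/2},3]$.

In each nonempty class we choose at most two *representatives*, so that every member makes an angle of at most $3\pi/4$ at $o$ with a known one of them. Pick any member $b$, and measure its angle with every other member to within $\pi/24$. Assign to $b$ those whose estimate is at most $2\pi/3$. Assign the rest to one of their own number, $b'$. The pairwise angles of three vectors sum to at most $2\pi$, so each of the rest makes an angle with $b'$ of at most $2\pi-2(2\pi/3-\pi/24)=3\pi/4$. Over all levels this costs $O(n^{3/2}\Lambda/\gamma)$.

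Number the nonempty classes of level $0$ by $s=1,2,\dots$, in decreasing order of pilot value. By Lemma 3.3, members of class $s$ have $d_i\lesssim\sqrt Ke^{-s}$. Inside class $s$, make the following measurements.

- For each representative of level $0$, measure $\lambda_i$ to within $\kappa e^s$, by Theorem 4.2(b).
- For each representative $i$ of level $\ell\ge1$, let $b$ be its assigned representative of level $\ell-1$. Measure $\lambda_i-\lambda_b$ to within $\kappa e^s2^{-\ell/4}$, by Theorem 4.2(c).
- For every member $i$, let $b$ be its assigned representative of level $J$. Measure $\lambda_i-\lambda_b$ to an accuracy of order $\tau/d_i$, by Theorem 4.2(c).

A difference with $i=b$ is zero and needs no measurement.

Give measurements of the first two kinds failure probability $\delta2^{-s}4^{-\ell}$. Class $s$ has at most $2^{\ell+1}$ representatives of level $\ell$, so these probabilities sum to $O(\delta)$. The cost is at most a constant times
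$$\sum_{s,\ell}2^\ell\cdot4^{-\ell}\cdot2^{\ell/2}e^{-2s}\,\frac{\log(1/\delta)+s+\ell}{\gamma\kappa^2}\lesssim\frac{K\log(1/\delta)}{\gamma\tau^2}.$$
Measurements of the third kind cost $O\big(u_J^2\sum_id_i^2\,\Lambda/(\gamma\tau^2)\big)=O\big(n\Lambda/(\gamma\tau^2\log K)\big)$.

Sum the measurements along the chain from $i$ to level $0$, and add the estimate of $\log d_{12}$. This estimates $\log d_i$ with error $O(\kappa e^s+\tau/d_i)=O(\tau/d_i)$. Clip it to the interval of bounded length already known to contain $\log d_i$, and exponentiate. This gives item 3. ∎

### B.2 Proof of Theorem 5.1

Apply Proposition 4.3 with $\tau=c\varepsilon/\sqrt{K+L}$. Its cost is $O(B/(\gamma\varepsilon^2))$ provided that
$$n^{3/2}\Lambda+\frac{n(K+L)\Lambda}{\log K}\lesssim B.$$
If $n\le\gamma^{-2}$, then $K=n$ and $\Lambda\lesssim\log n\cdot\log(1/\delta)$, so the second term of $B$ suffices. If $n>\gamma^{-2}$, then $L\le\sqrt n$, $K+L\le2n$ and $\log K=2L$, so the first term suffices.

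*Mean.* We have $\mu_i-\mu_o=z_{io}d_i$. Measure $z_{io}$ to within $c\varepsilon/\hat d_i$, at total cost $O(n\Lambda/(\gamma L\varepsilon^2))$. By Lemma 3.3, each product has error $O(c\varepsilon+\tau\sqrt L)=O(c\varepsilon)$. Centering the resulting vector gives $\mu$ to within $\varepsilon$.

*Covariance.* Let $G_{ij}=\langle v_i-v_o,v_j-v_o\rangle$, so that $\Sigma=\Pi G\Pi$. Row $o$ of $G$ vanishes, and $G_{ii}=d_i^2$. The other entries are $G_{ij}=d_id_j\cos\theta_{ij}$, where $\theta_{ij}$ is the angle at $o$.

Measure $\theta_{ij}$ to within $c\varepsilon/(\hat d_i\hat d_j)$. By Theorem 4.2(a), this takes
$$O\left(1+\frac{d_i^2d_j^2\Lambda}{\gamma L\varepsilon^2}\right)\tag{6}$$
rankings. Since $\sum_id_i^2\lesssim n$, the total is $O(n^2\Lambda/(\gamma L\varepsilon^2))$. Every entry of $G$ has error $O(c\varepsilon+\tau\sqrt K)=O(c\varepsilon)$, and centering multiplies the error by at most $4$.

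Each step above consists of a bounded number of batches of queries. ∎

### B.3 Proof of the upper bound in Theorem 5.3

Measure all $\log(d_{ij}/d_{12})$ and all $z_{ij}$ to within $\alpha=c\varepsilon/\sqrt{K(K+L)}$. These queries are fixed in advance and number $O(n^2\Lambda/(\gamma\alpha^2))$. Rescale so that $\sum_{i,j}\hat d_{ij}^2=2n^2$. Every distance then has relative error $O(\alpha)$. Substitute into
$$\Sigma=-\tfrac12\Pi\,(d_{ij}^2)_{i,j}\,\Pi,\qquad\mu_i=\frac1n\sum_{j\ne i}z_{ij}d_{ij}.$$
By Lemma 3.3, the errors are $O(\alpha K)$ and $O(\alpha\sqrt{KL})$, both at most $\varepsilon$. ∎

### B.4 Proof of the upper bound in Theorem 5.4

A four-way query can simulate a three-way query. Let $\zeta=c_1\gamma$ for a small constant $c_1$. Run Proposition 4.3 and the mean estimate of Appendix B.2 with $c\zeta\gamma\varepsilon$ in place of $\varepsilon$. This costs $O(n^{3/2}\Lambda/\gamma+n\gamma^{-7}\Lambda/\varepsilon^2)$, which is within budget because $n^{3/2}/\gamma\le n^2+n\gamma^{-2}$.

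Bucket the alternatives by $\hat\mu_i$ into intervals of length $\zeta\gamma$. By Lemma 3.3, there are $O(\sqrt L\gamma^{-3})$ nonempty buckets, and $|z_{ia}|\le\zeta$ within a bucket. In each bucket, call the two members with the smallest $\hat d$ *references* (or the only member, if there is just one).

Estimate $G_{aj}$ for every reference $a$ and every $j$ as in Appendix B.2. By (6) and $d_a^2\le2\gamma^{-2}$, this costs $O(n^2+n\gamma^{-6}\Lambda/\varepsilon^2)$. Also measure the distance from each alternative to its own references to relative error $O(c\varepsilon/K)$. Using Theorem 4.2(b) and the estimate of $d_{12}$, this costs $O(n\gamma^{-5}\Lambda/\varepsilon^2)$.

Let $i\ne j$ be non-references, with references $a$ and $b$ respectively. Let $\theta$ be the angle between $v_i-v_a$ and $v_j-v_b$. Then
$$G_{ij}=d_{ia}d_{jb}\cos\theta+G_{aj}+G_{ib}-G_{ab}.$$
The choice of references gives $d_{ia}\lesssim d_i$ and $d_{jb}\lesssim d_j$. So it suffices to estimate $\theta$, for one choice of $a$, to within $O(\alpha)$ from $O(\lceil\Lambda/\alpha^2\rceil)$ queries, where $\alpha=c\varepsilon/(\hat d_i\hat d_j)$. These costs sum to $O(n^2\Lambda/\varepsilon^2)$.

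One query reveals both events $X_a>X_i$ and $X_b>X_j$. Their table has angle $\theta$ and thresholds $|h|,|k|\le\zeta$. By Hoeffding's inequality, we may take the empirical margins and the empirical $p_{++}$ to be accurate to within $\alpha$. Choose $\hat\theta\in[0,\pi]$ to reproduce the empirical table; if a margin is degenerate, any value does so.

Let $F(t)$ be the value of $p_{++}$ at the true thresholds and angle $t$. Since $p_{++}$ is $1$-Lipschitz in each marginal probability, $|F(\hat\theta)-F(\theta)|\le3\alpha$. For $t\in[\zeta,\pi-\zeta]$ we have $r\le2\zeta/\sin t\le\pi$, so $-F'(t)=D\gtrsim1$. Consequently
$$|\hat\theta-\theta|\lesssim\alpha+\zeta\ \text{ always},\qquad|\hat\theta-\theta|\lesssim\alpha\ \text{ if }\sin\theta\ge2\zeta.$$
The second bound holds because at least half of the interval between $\theta$ and $\hat\theta$ then lies in $[\zeta,\pi-\zeta]$.

Do this for both references $a$ of $i$, and keep the one with the larger $\sin\hat\theta$. If $\alpha\ge\zeta$, the first bound suffices. Suppose that $\alpha<\zeta$. By Lemma 3.3, the two vectors $v_i-v_a$ make an angle with sine at least $4\gamma$. The sine of the angle between lines obeys the triangle inequality, so one choice has $\sin\theta\ge2\gamma$. The choice we keep then has $\sin\theta\ge2\gamma-O(\zeta)\ge2\zeta$, and the second bound applies. ∎

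## C Proofs of the Lower Bounds

We describe models by nondegenerate Gaussian vectors $X$. The normalized model is $\Pi X/\sigma$, where
$$\sigma^2=\operatorname{Tr}(\Pi\operatorname{Cov}(X)\Pi)/n\le\operatorname{Tr}\operatorname{Cov}(X)/n.$$
It has the same rankings as $X$.

By the chain rule, the KL divergence between the transcripts under two models is $\sum_S\mathbb E[N_S]\,\mathrm{KL}_S$. Here $N_S$ counts queries to the set $S$, $\mathrm{KL}_S$ is the divergence of one answer, and the expectation is under the first model.

If two models differ by more than $2\varepsilon$ in some entry, an accurate estimator distinguishes them. The Bretagnolle–Huber inequality, $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$, then forces
$$\mathrm{KL}\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.\tag{7}$$

### C.1 Two lemmas

Fix a large constant $C_1$. If $R\ge\sqrt{2L}$ and $C_1\gamma R\le\phi(1)$, there is a $\Delta\in[1,\sqrt{2L}]$ with $\phi(\Delta)=C_1\gamma R$. Consider the model
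$$X_i=t_iW+\xi_i,\qquad W\sim\mathcal N(R\Delta,R^2),\qquad\xi\sim\mathcal N(0,I+E),\tag{8}$$
with $W$ and $\xi$ independent. We use two families indexed by a parameter $a$.

- **(I)** $t=(1+a,-1,0,\dots,0)$ and $E=0$, with $a\in[0,1]$.
- **(II)** $t\in\{0,1\}^n$, and $E$ is the weighted adjacency matrix of a matching between $\{t_i=1\}$ and $\{t_i=0\}$, with weights in $[0,1/2]$. One edge has weight $a$, and the other weights are fixed.

**Lemma C.1.** *These models satisfy Assumption 3.2. In either family, the KL divergence of a three-way ranking between parameters $0$ and $a$ is $O(\gamma a^2)$.*

*Proof.* The density of $W$ is $\psi(w)=C_1\gamma\exp(\Delta w/R-w^2/(2R^2))$. Thus $\psi(w)\le C_1\gamma e^{|w|}$ everywhere, and $\psi\ge C_1\gamma e^{-3/2}$ on $[-1,1]$.

Given $W=w\in[-1,1]$, each triple has bounded means and covariance eigenvalues in $[1/2,3/2]$. Each ordering then has probability at least a universal constant. A large $C_1$ gives observability.

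Given $W=w\ne0$, define the *limiting order* of a triple by sorting on $\operatorname{sign}(w)t_i$ and breaking ties by $X_i$. This function of $X$ does not depend on $a$. Neither does its law, because tied alternatives have independent standard noises.

Distinct values of $t$ differ by at least $1$. So the true and limiting orders agree unless some $|\xi_i-\xi_j|\ge|w|$, an event of probability $O(e^{-cw^2})$.

Given $w$, the score of the Gaussian triple with respect to $a$ has $L^2$ norm $O(1+|w|)$. For any ordering $\pi$, Cauchy–Schwarz gives
$$|\partial_a\Pr\{\pi\mid w\}|=\big|\mathbb E[(\mathbf 1_{\text{order}=\pi}-\mathbf 1_{\text{limiting order}=\pi})\cdot\text{score}\mid w]\big|\lesssim(1+|w|)e^{-cw^2/2}.$$
Integrating against $\psi$ yields $|\partial_a\Pr\{\pi\}|\lesssim\gamma$. All orderings have probability at least $\gamma$, so the chi-square divergence is $O(\gamma a^2)$. This bounds the KL divergence. ∎

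The next lemma supplies the factor $\log n$ against adaptive estimators.

**Lemma C.2.** *Let $S_1,S_2$ be disjoint sets of sizes $1\le n_1\le n_2$, with a model $P_{\mathcal M}$ for each matching $\mathcal M$ between them. Suppose that adding an edge affects only queries containing both its ends, with KL divergence at most $\kappa_0$ per query. If $N$ queries of size at most four recover every $\mathcal M$ with probability $1-\delta\ge7/8$, then $N\gtrsim n_1n_2\log(n_1/\delta)/\kappa_0$.*

*Proof.* Let $s=\lceil n_1/2\rceil$. Draw a uniform matching $\mathcal M$ of size $s-1$, and then a uniform edge $e$ disjoint from it. There are at least $n_1n_2/4$ choices of $e$, and a query contains at most four of them. Hence the transcripts satisfy
$$\mathbb E\,\mathrm{KL}(P_{\mathcal M}\|P_{\mathcal M+e})\le16\kappa_0N/(n_1n_2).$$

Let $b=P_{\mathcal M+e}\{\text{output}=\mathcal M\}$. Given $\mathcal M+e$, the edge $e$ is uniform among its $s$ edges, and the $s$ corresponding outputs are disjoint failure events. So $\mathbb Eb\le\delta/s$.

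Data processing gives $\mathrm{KL}\ge(1-\delta)\log(1/b)-\log2$. By Jensen's inequality, the mean of the right side is at least $\frac78\log(s/\delta)-\log2\ge\frac12\log(s/\delta)$. ∎

### C.2 Proof of Theorem 5.2

**The second term of $B$.** Use family (I) with $R=c\sqrt K+\sqrt{2L}$, which is admissible for small $c$ and $\gamma$. Since $\sigma^2\le1+5R^2/n$, we have $R^2/\sigma^2\gtrsim K$. In the normalized model,
$$\Sigma_{11}-2\Sigma_{13}-\Sigma_{22}+2\Sigma_{23}=\frac{(2a+a^2)R^2}{\sigma^2}\gtrsim aK,$$
$$\mu_1+\mu_2-2\mu_3=\frac{aR\Delta}\sigma\gtrsim a\Delta\sqrt K.$$
Both expressions vanish at $a=0$. If $K<L$, then $R\lesssim\sqrt L$, so $\Delta^2=2L-O(\log L)\ge L$. Thus, whether or not $K<L$, the models at $0$ and $a$ differ in some entry by $\Omega(a\sqrt{K(K+L)})$.

Take $a=C\varepsilon/\sqrt{K(K+L)}\le1$. Lemma C.1 and (7) give
$$N\gtrsim\frac{K(K+L)\log(1/\delta)}{\gamma\varepsilon^2}.$$

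**The first term of $B$.** If $n\le\gamma^{-2}$, then $K=n$ and $\Lambda/L\lesssim\log(1/\delta)$, so the second term dominates. Assume therefore that $n>\gamma^{-2}$.

Use family (II) with $R=\sqrt{2L}$, and let exactly $\lfloor n/(2L)\rfloor$ alternatives have $t_i=1$. Then $\sigma^2\le2$. Reserve one alternative $i_0$ with $t=1$ and one alternative $j_0$ with $t=0$. Let $S_1$ and $S_2$ be the remaining alternatives of the two kinds.

For a matching $\mathcal M$ between $S_1$ and $S_2$, give every edge weight $a=20\varepsilon$. For $i\in S_1$ and $j\in S_2$,
$$\Sigma_{ij}-\Sigma_{i_0j}-\Sigma_{ij_0}+\Sigma_{i_0j_0}=\frac a{\sigma^2}\,\mathbf 1\{ij\in\mathcal M\}.\tag{9}$$
The right side is either $0$ or at least $10\varepsilon$, so an accurate estimator recovers $\mathcal M$. Here $n_1\asymp n/L$, $n_1\ge\sqrt n$ and $n_2\asymp n$. Lemmas C.1 and C.2 give $N\gtrsim n^2\Lambda/(\gamma L\varepsilon^2)$. ∎

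### C.3 Proof of the lower bound in Theorem 5.3

If $K\le L^2$, then $K=n$ and $n^2K^2/L^4\le K^2$, so Theorem 5.2 suffices. Assume that $K>L^2$, and put $R=c\sqrt K\ge cL$.

For a non-adaptive design, some pair $\{i,j\}$ lies in at most $3N/\binom n2$ queries in expectation. Give $X_i$ and $X_j$ mean $R$, variance $R^2$ and correlation $\rho$. Let all other utilities be independent standard normals. Only queries containing both $i$ and $j$ depend on $\rho$.

Since $X_i$ and $X_j$ each lie in $[-1,1]$ with probability $\Omega(1/R)$, every ordering of every other triple has probability $\Omega(1/R)$. This is at least $\gamma$ for small $c$.

In a triple $\{i,j,l\}$, the table at $l$ has $h=k=R/\sqrt{1+R^2}\in[1/\sqrt2,1]$. Write its angle as $\pi-\omega$. Then
$$\operatorname{Var}(X_i+X_j-2X_l)=4+2R^2(1+\rho)=4(1+R^2)\sin^2(\omega/2).\tag{10}$$
By Plackett's identity, $l$ is ranked first with probability
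$$P(\omega)=\frac1{2\pi}\int_0^\omega\exp\left(-\frac{h^2}{2\sin^2(t/2)}\right)dt.$$
Put $Q=\bar\Phi(h)\in[0.15,0.25]$. By symmetry, the six orderings have probabilities $P/2$, $Q-P$ and $(1-2Q+P)/2$, each occurring twice.

Choose $\omega_0$ with $P(\omega_0)=2\gamma$. Since $c\,\omega e^{-C/\omega^2}\le P(\omega)\le e^{-c/\omega^2}$, we have $\omega_0\asymp L^{-1/2}$. For small $\gamma$, (10) and $R\ge cL$ show that every $\omega\in[\omega_0,2\omega_0]$ comes from some $\rho\in(-1,1)$.

The logarithm of the integrand has derivative $O(t^{-3})$. So the integrand varies by a bounded factor on $|t-\omega_0|\le\omega_0^3$. Its integral over the left half of that interval is $O(\gamma)$. Hence $P'\lesssim\gamma L^{3/2}$ on the whole interval.

Compare $\omega_0$ with $\omega_0+a$, where $a=C\varepsilon\sqrt L/K$. As $K>L^2$ and $\varepsilon$ is small, $a\le\omega_0^3$. Both models are observable, and a query containing $i$ and $j$ has KL divergence $O(\gamma L^3a^2)$.

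The normalizer satisfies $\sigma^2\le3$ and decreases with $\rho$. So the normalized version of (10) increases by $\Omega(R^2\omega_0a)$. For large $C$, some entry of $\Sigma$ therefore changes by more than $2\varepsilon$. Now (7) gives
$$\frac N{n^2}\cdot\frac{\gamma L^4\varepsilon^2}{K^2}\gtrsim\log\frac1\delta.\qquad\blacksquare$$

### C.4 Proof of the lower bound in Theorem 5.4

Reserve two alternatives $i_0,j_0$, and split the rest as evenly as possible into $S_1$ and $S_2$. Let $X\sim\mathcal N(0,I+E)$, where $E$ is $20\varepsilon$ times the adjacency matrix of a matching between them. These models are observable for small $\gamma$. Identity (9) holds with $\sigma^2\le1$, so an accurate estimator recovers the matching.

Adding an edge changes one independent $2\times2$ block of the covariance. By data processing, a query containing that edge has KL divergence $O(\varepsilon^2)$. Lemma C.2 gives $N\gtrsim n^2\Lambda/\varepsilon^2$. ∎
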